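# A Necessary and Sufficient Condition for Differentially Private Consensus with Linear Time-Invariant Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the observer-based consensus protocol of Zong, Wang, Wang, and Zhang can be made differentially private at all. The agents are identical, unstable, stabilizable, and detectable, and the graph is connected, undirected, and unweighted. The protected data are transient output deviations that start within a prescribed finite time. For each feedback gain that yields consensus, a necessary and sufficient condition is obtained for the existence of linear time-invariant observers, of any order, that also yield privacy. The condition is a degree-dependent relaxation of the parity interlacing property (PIP). With such observers, a single-input agent without the PIP can succeed only on complete graphs, whose admissible sizes are determined for controllable agents. Some agent without the PIP succeeds on a given graph if and only if no degree is a Laplacian eigenvalue, and two inputs then suffice. Every such success discloses a linear functional of each initial state. A common observer serves every agent model that local observers serve if and only if the graph is regular. Finally, a periodic observer removes the obstruction for observable agents and generic consensus gains.

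**Index Terms.** Differentially private consensus, separation principle, strong stabilization, observers, multi-agent systems.

## I. Introduction

The messages that bring a multi-agent system (MAS) to consensus also carry information about what each agent measures. Differential privacy limits this information by randomizing the messages. When only outputs are measured, the messages are computed by observers, so the choice of observer affects both estimation and privacy.

Zong et al. [1] proposed a protocol in which each agent broadcasts its state estimate with Laplace noise. They proved a separation principle for consensus: the feedback gain $K$ and the observer gain $L$ can be chosen independently. Their privacy condition, however, involves the matrix $A-LC-d_iBK$, where $d_i$ is the degree of Agent $i$. The existence of gains meeting both requirements is an assumption in [1].

In this article, we ask whether the separation principle survives the privacy requirement. *Given a gain that achieves consensus, is there an observer that makes the protocol private?* We answer this exactly for linear time-invariant (LTI) observers. Consensus depends on the Laplacian eigenvalues and privacy depends on the degrees, so the answer depends on how these two sets are placed relative to each other.

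### A. State of the Art

Private consensus of first-order agents was introduced in [2], and its accuracy limits were studied in [3]. Delays and private initial histories were treated recently in [4]. Private filtering was developed in [5], and observers that hide transient output deviations were designed in [6]. In [7], a semidefinite program gives sufficient conditions for private LTI estimation under another leakage measure. Conditions for consensusability without privacy are given in [8].

Besides [1], the closest work is that of Kawano and Cao [9]. They observed that a private controller for one plant should be stable as well as stabilizing, and gave sufficient matrix inequalities. This is the strong stabilization problem, which is solvable exactly when the plant has the PIP [10], [11]. The link between privacy and strong stabilization is thus due to [9]. In a network, however, an agent's own loop need not stabilize it, and we show that the PIP is not the exact condition.

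**Table I. Closest related results.**

| Reference | Setting | Design class | Condition |
|---|---|---|---|
| [6] | estimation | contracting observers | sufficient |
| [9] | one feedback loop | stable controllers | sufficient |
| [1] | consensus | full- and reduced-order observers | sufficient |
| This work | consensus | all LTI observers | necessary and sufficient |

### B. Contributions

All results concern the protocol of [1] under the assumptions of Section II.

- A finite eigenvalue test decides whether a consensus gain can be made private by LTI observers. When it fails, every such design lets an eavesdropper detect, with certainty, a change in one output sample (Theorem 1).
- Designs that succeed without the PIP disclose part of every initial state, however small the output privacy budget is (Theorem 2).
- The existence problem is solved for controllable single-input agents. The least number of inputs needed to succeed without the PIP is found for every graph (Theorems 3 and 4).
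- A sharp threshold for a common LTI observer is obtained for a class of single-input agents. Two-state agents are shown to need observers of unbounded order (Theorem 5 and Corollary 1). Time invariance is essential to these obstructions (Theorem 6).

### C. Outline and Notations

Section II formulates the problem. Section III allows each agent its own observer, and Section IV requires a common one. Section V gives examples, and Section VI concludes.

*Notations:* Let $\mathbb U=\{z\in\mathbb C:|z|\ge1\}\cup\{\infty\}$. Its real points, including $\infty$, form the set $\mathbb U_{\mathbb R}$, which we identify with $[-1,1]$ through $w=1/z$. A real rational matrix is *stable* if it has no pole in $\mathbb U$, and *unimodular* if its inverse is also stable. A *zero* of a rational matrix is a point where all its entries vanish. A constant matrix or a polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc $\mathbb D$.

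## II. Preliminaries and Problem Formulation

Let $\mathcal G$ be a connected, undirected, unweighted graph on $N\ge2$ nodes. It has neighbor sets $\mathcal N_i$, degrees $d_i$, and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The agents are

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$

with $n$ states, $r$ inputs, and $q$ outputs. Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is not Schur. If $A$ is Schur, consensus needs no communication. The protocol of [1] is

$$\theta_i(k)=\hat x_i(k)+\eta_i(k),\qquad u_i(k)=K\sum_{j\in\mathcal N_i}\big(\theta_j(k)-\hat x_i(k)\big).\tag{2}$$

All noise coordinates are independent, and those of $\eta_i(k)$ are centered Laplace variables with scale $b_i(k)>0$.

**Definition 1 (Observer).** An observer of order $\ell$ is a system

$$\omega(k+1)=A_o\omega(k)+B_uu(k)+B_yy(k),\qquad \hat x(k)=C_o\omega(k)+C_yy(k),\tag{3}$$

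with $A_o\in\mathbb R^{\ell\times\ell}$ Schur, such that $x(k)-\hat x(k)\to0$ for all inputs and initial values. Its transfer matrices from $u$ and $y$ to $\hat x$ are denoted by $X$ and $Y$.

The full-order observer of [1] has this form. So does the reduced-order one, after the usual change of variables.

**Definition 2 (Differential privacy [1]).** Fix $m>0$ and a positive sequence $h$. Two output records $y,y'$ are *$T$-adjacent* if they differ at only one agent $i$, agree before some time $k_0\le T$, and satisfy

$$\|y_i(k)-y_i'(k)\|_1\le mh(k-k_0),\qquad k\ge k_0.$$

With fixed public observer initial values, (2) and (3) map $y$ to a random transcript $\theta$. This map is *$\epsilon$-differentially private* if $\mathbb P_y\{\theta\in O\}\le e^\epsilon\,\mathbb P_{y'}\{\theta\in O\}$ for all such pairs and all Borel sets $O$ of infinite transcripts.

We assume $\sum_k\sqrt{h(k)}<\infty$. This covers the envelopes in [1, Corollaries 3 and 4].

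**Definition 3 (Differentially private consensus).** A gain $K$ and $N$ observers achieve differentially private consensus if, for every $\epsilon>0$ and every finite $T$, there are summable scales $b_i$ such that:

1. the transcript is $\epsilon$-differentially private;
2. in closed loop, $x_i-x_j\to0$ and $x_i-\hat x_i\to0$ in mean square and almost surely, for all $i,j$ and all initial values.

Write $P(z)=C(zI-A)^{-1}B$ and $a_\sigma(z)=\det(zI-A+\sigma BK)$. We call $K$ a *consensus gain* if $A-\lambda_jBK$ is Schur for all $j\ge2$.

**Definition 4 (Odd gap).** A *gap* of a nonzero rational matrix is an open interval of $\mathbb U_{\mathbb R}$ between two consecutive zeros. A gap of $P$ or $PK$ is *odd* if it contains an odd number of eigenvalues of $A$, counted with algebraic multiplicity. The agent has the *PIP* if $P$ has no odd gap.

Since $P(\infty)=0$, all points of a gap of $P$ or $PK$ satisfy $1<|z|<\infty$. The following description of observers is classical; see [12].

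**Lemma 1.** *Stable matrices $X,Y$ are the transfer matrices of an observer if and only if*

$$X=(I-YC)(zI-A)^{-1}B.\tag{4}$$

*The estimation error is then independent of the input and decays exponentially.*

*Proof.* The difference of the two sides of (4) is, up to sign, the transfer matrix from $u$ to the error. If it is nonzero, its first nonzero Markov parameter allows inputs to be chosen successively so that the error stays away from zero. If it is zero, take a realization with $A_o$ Schur. The error does not depend on $u$, so it can be computed under a stabilizing state feedback. All signals then decay exponentially. ∎

## III. Differentially Private Consensus Based on Local Observers

In this section, Agent $i$ chooses its own observer $(X_i,Y_i)$.

### A. Consensus

The consensus theorems of [1] extend to all observers.

**Lemma 2.** *For summable scales, item 2 of Definition 3 holds if and only if $K$ is a consensus gain.*

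*Proof.* Let $\xi$ collect the components of the stacked state along the Laplacian eigenvectors for $\lambda_2,\dots,\lambda_N$. Let $e$ be the stacked estimation error. For constant matrices $M_1,M_2$,

$$\xi(k+1)=\operatorname{diag}_{j\ge2}(A-\lambda_jBK)\,\xi(k)+M_1e(k)+M_2\eta(k).$$

For a consensus gain, Lemma 1 and Minkowski's inequality give $\sum_k(\mathbb E\|\xi(k)\|^2)^{1/2}<\infty$. Both kinds of convergence follow.

Conversely, any reachable plant state can be paired with an observer state that gives $e\equiv0$: drive both systems there from rest. Taking means shows that each $A-\lambda_jBK$, $j\ge2$, is Schur on the reachable subspace. It is Schur on the quotient by stabilizability. ∎

### B. Differential privacy

Define

$$V_i=I+d_iX_iK,\qquad S_i=V_i^{-1}Y_i.\tag{5}$$

For the full-order observer, $S_i=(zI-A+LC+d_iBK)^{-1}L$.

**Lemma 3.**

*(i) If every $S_i$ is stable, then for every $\epsilon>0$ and finite $T$, some summable scales give $\epsilon$-differential privacy.*

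*(ii) If some $S_i$ is not stable and the scales are bounded, then there are $0$-adjacent records, differing in one sample, whose transcript laws are mutually singular.*

*Proof.* Substituting (2) into (3) gives

$$\hat x_i(k)=(S_iy_i)(k)+g_{i,k}(\theta(0),\dots,\theta(k-1)),$$

where $g_{i,k}$ is a known affine function that does not depend on $y$. Subtracting these functions is a triangular bijection of transcripts, measurable in both directions. Observing $\theta$ is therefore equivalent to observing

$$\vartheta_i=S_iy_i+\eta_i,\qquad i=1,\dots,N.\tag{6}$$

(i) We apply the Laplace mechanism as in [5]. Let $s_i$ be the impulse response of $S_i$, and set $h=0$ at negative arguments. A $T$-adjacent change shifts $\vartheta_i(k)$, in the 1-norm, by at most

$$\beta_i(k)=m\sum_{k_0=0}^T\sum_{j\ge0}\|s_i(j)\|_1\,h(k-j-k_0).$$

Subadditivity of the square root gives $\sum_k\sqrt{\beta_i(k)}<\infty$. Take $b_i(k)=c(\sqrt{\beta_i(k)}+2^{-k})$. On any finite horizon, the log-ratio of densities is at most $\sum_k\beta_i(k)/b_i(k)$, which is below $\epsilon$ for large $c$. The monotone class theorem extends the privacy inequality to all Borel sets.

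(ii) Choose an unstable column of $S_i$, and add $mh(1)$ to the corresponding coordinate of $y_i(1)$. The shift $\beta=S_i(y_i'-y_i)$ is not square summable. The statistic

$$\frac{\sum_{k\le t}\beta(k)^{\mathrm T}\big(\vartheta_i(k)-(S_iy_i)(k)\big)}{\sum_{k\le t}\|\beta(k)\|^2}$$

has mean $0$ under $y$ and mean $1$ under $y'$. Its variance is at most $2\sup_kb_i(k)^2/\sum_{k\le t}\|\beta(k)\|^2$, which tends to zero. Along a subsequence, it converges almost surely to $0$ under one law and to $1$ under the other. ∎

**Remark 1.** A finite $T$ is unavoidable with decaying noise. By (4), $Y_i\ne0$, so $s_i(j)\ne0$ for some $j$. By (6), a suitable impulse at time $k_0$ costs at least a constant times $1/b_i(k_0+j)$. Thus the budget in [1, Theorem 3] cannot hold uniformly in $k_0$ when $b_i\to0$. For constant scales and stable $S_i$, the total shift is bounded independently of $k_0$. Stability of the $S_i$ then characterizes privacy for $T=\infty$ as well, but the disagreement is only guaranteed to be bounded in mean square.

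**Remark 2.** The reduced-order condition in [1, Theorem 8] does not involve the observer gain, because its proof takes the estimation error to be the same for $y$ and $y'$. Here the observer is driven by the output record. In the notation of [1], the state matrix of $S_i$ is then $\bar A_{11}-\bar L\bar A_{21}-d_i(\bar B_1-\bar L\bar B_2)K_1$.

### C. Differentially private consensus

Call $(D,H)$ an *admissible pair* if $D$ and $H$ are stable, of sizes $n\times n$ and $q\times n$, with

$$H\not\equiv0,\qquad H(\infty)=0,\qquad \ker D(z)\cap\ker H(z)=\{0\}\ \text{ on }\mathbb U.$$

A gap of $H$ is *odd for the pair* if $\det D$ has opposite signs at its ends. We use the strong stabilization theorem, transferred to discrete time by a bilinear map.

**Lemma 4 ([10], [11, Section 5.3]).** *For an admissible pair, there is a stable $\Gamma$ with $D+\Gamma H$ unimodular if and only if the pair has no odd gap.*

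In a network, $D+\Gamma H$ only has to divide a given matrix. The next lemma decides when this is possible.

**Lemma 5.** *Let $(D,H)$ be admissible and let $W$ be a stable $n\times n$ matrix. There are stable $V,\Gamma$ with*

$$V(D+\Gamma H)=W\tag{7}$$

*if and only if every odd gap contains a point $\mu$ with $\ker W(\mu)\not\subset\ker H(\mu)$.*

*Proof.* Suppose that (7) holds. At the ends of an odd gap, $\det(D+\Gamma H)=\det D$. Hence $(D+\Gamma H)(\mu)v=0$ for some $\mu$ in the gap and some $v\ne0$. Then $W(\mu)v=0$, and admissibility gives $H(\mu)v\ne0$.

For the converse, we use induction on the number of odd gaps. If there is none, take $\Gamma$ from Lemma 4 and set $V=W(D+\Gamma H)^{-1}$.

Otherwise, choose $\mu$ in an odd gap and a real $v$ with $W(\mu)v=0\ne H(\mu)v$. After constant changes of basis, we may assume $v=e_1$ and $H(\mu)e_1=e_1$, where $e_1$ denotes the first unit vector.

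The matrix $D(\mu)$ is injective on $\ker H(\mu)$, and this subspace does not contain $e_1$. So there is a real matrix $D_*$ that agrees with $D(\mu)$ on $\ker H(\mu)$ and has kernel spanned by $e_1$. It has the form $D_*=D(\mu)+\Gamma_0H(\mu)$ with $\Gamma_0$ constant. Put $\Delta_l=\operatorname{diag}(1-\mu/z,I_{l-1})$ and

$$D'=(D+\Gamma_0H)\Delta_n^{-1},\qquad H'=\Delta_qH\Delta_n^{-1},\qquad W'=W\Delta_n^{-1}.$$

These matrices are stable, because the first columns of $D+\Gamma_0H$, $\Delta_qH$, and $W$ vanish at $\mu$.

The first row of $H'(\mu)$ is $e_1^{\mathrm T}$, so $\mu$ is not a zero of $H'$. If $H'(\mu)x=0$, then $x_1=0$ and $D'(\mu)x=D_*x$, which vanishes only for $x=0$. At all other points of $\mathbb U$, the matrices $\Delta_l$ are invertible. Therefore $(D',H')$ is admissible, $H'$ has the same gaps as $H$, and the kernel condition persists in the other odd gaps.

At the zeros of $H$, we have $\det D'=\det D/(1-\mu w)$. The denominator changes sign only at $w=1/\mu$. Thus the chosen gap is no longer odd, and all other gaps keep their parity. By induction, $V(D'+\Gamma'H')=W'$ for some stable $V,\Gamma'$. Multiplying on the right by $\Delta_n$ gives (7) with $\Gamma=\Gamma_0+\Gamma'\Delta_q$. ∎

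We can now state the main result.

**Theorem 1.** *Let $K$ be a consensus gain. There are LTI observers that achieve differentially private consensus with $K$ if and only if the following holds for every $i$:*

> **(C)** *Every odd gap of $PK$ contains an eigenvalue of $A-d_iBK$ that has an eigenvector outside $\ker C$.*

*If (C) fails for some $i$, then the conclusion of Lemma 3(ii) holds for all LTI observers and all bounded scales.*

*Proof.* By Lemmas 2 and 3, it suffices to show that (C) holds at Agent $i$ exactly when some observer makes $S_i$ stable. Drop the index $i$, put $\lambda=\lambda_2$, and define the stable matrices

$$R=(zI-A+\lambda BK)^{-1}BK,\qquad D=I-\lambda R,\qquad H=CR,\qquad W=D+dR.$$

Direct computation gives

$$D=(zI-A+\lambda BK)^{-1}(zI-A),\qquad W=(zI-A+\lambda BK)^{-1}(zI-A+dBK),$$

and $(zI-A)^{-1}BKD=R$. In particular, $PK=HD^{-1}$.

*Step 1: the gaps.* Suppose that $D(z)v=H(z)v=0$ at a finite $z\in\mathbb U$. Then $Av=zv$ and $Cv=\lambda H(z)v=0$, so $v=0$ by detectability. Also $D(\infty)=I$ and $H(\infty)=0$. Since $D$ is singular at an unstable eigenvalue of $A$, we have $H\not\equiv0$. Thus $(D,H)$ is admissible, and $H$ and $PK$ have the same zeros in $\mathbb U$. As $\det D=a_0/a_\lambda$, the two notions of odd gap coincide.

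*Step 2: the kernel condition.* For $\mu$ in a gap, $\ker W(\mu)=\ker(\mu I-A+dBK)$. A nonzero $v$ in this space satisfies $v=(\lambda-d)R(\mu)v$. Hence $\lambda\ne d$ and $Cv=(\lambda-d)H(\mu)v$. So (C) is the condition of Lemma 5.

*Step 3: the observers.* For any observer, (4) gives $XKD=R-YH$. By (5),

$$V(D+dSH)=W.\tag{8}$$

If $S$ is stable, then (7) holds with $\Gamma=dS$.

Conversely, let stable $V,\Gamma$ satisfy (7). Set $Y=V\Gamma/d$ and define $X$ by (4). Then

$$(V-I)D=d(R-YH)=dXKD,$$

so $V=I+dXK$, and $XK$ is stable. It follows that

$$X=(I-YC+\lambda XK)(zI-A+\lambda BK)^{-1}B$$

is stable. By Lemma 1, $(X,Y)$ is an observer, and $S=\Gamma/d$ is stable. ∎

**Remark 3.** If $K$ has full row rank, then $PK$ and $P$ have the same gaps. For agents with the PIP, every such consensus gain can therefore be made private, and the separation principle survives. For any consensus gain, the zeros of $PK$ in $\mathbb U$ include those of $P$ and avoid the eigenvalues of $A$. Hence every odd gap of $P$ contains an odd gap of $PK$.

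Success in the presence of an odd gap has a cost.

**Theorem 2.** *Let $K$ be a consensus gain.*

*(i) If $PK$ has no odd gap, the observers and scales in Definition 3 can be chosen so that the closed-loop transcript is also $\epsilon$-differentially private for changes of one $x_i(0)$ of 1-norm at most $m$.*

*(ii) Suppose that $PK$ has an odd gap and that LTI observers achieve differentially private consensus with $K$. Then, for each $i$, there is $c_i\ne0$ such that $c_i^{\mathrm T}x_i(0)$ can be estimated from the closed-loop transcript with mean square error tending to zero. This holds for all bounded scales.*

*Proof.* Let $\Phi_i(k)x_0$ be the estimate $\hat x(k)$ in the isolated loop $u=-d_iK\hat x$, started from $x(0)=x_0$ and $\omega(0)=0$. As in (6), the closed-loop transcript is equivalent to the family $\Phi_i(k)x_i(0)+\eta_i(k)$.

The state of the isolated loop has transform $zZ_i^{-1}x_0$, where

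$$Z_i=zI-A+d_iBKS_iC,\qquad \det Z_i=a_0\det(I+d_iS_iPK)=a_\lambda\det(D+d_iS_iH).$$

(i) By Lemma 4 and Step 3 above, we can make $S_i$ stable and $D+d_iS_iH$ unimodular. Then $zZ_i^{-1}$ is stable, so $\Phi_i$ decays exponentially. Add a large multiple of $\|\Phi_i(k)\|_1^{1/2}$ to the scales in Lemma 3(i).

(ii) The matrix $S_i$ is stable by Lemma 3, so $\det(D+d_iS_iH)$ vanishes in the odd gap. Hence $x(k)\not\to0$ for some $x_0$. Since the estimation error tends to zero, $\Phi_i(k)\not\to0$.

The matrices $G_t=I+\sum_{k\le t}\Phi_i(k)^{\mathrm T}\Phi_i(k)$ are therefore unbounded, and $G_t^{-1}$ decreases to a singular matrix. Choose $c_i\ne0$ in its kernel. The estimator

$$c_i^{\mathrm T}G_t^{-1}\sum_{k\le t}\Phi_i(k)^{\mathrm T}\big(\Phi_i(k)x_i(0)+\eta_i(k)\big)$$

has bias $-c_i^{\mathrm T}G_t^{-1}x_i(0)$ and variance at most $2\sup_kb_i(k)^2\,c_i^{\mathrm T}G_t^{-1}c_i$. Both tend to zero. ∎

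### D. Dependence on the communication graph

We now let $K$ vary. An agent model is *feasible on $\mathcal G$* if some gain and some LTI observers achieve differentially private consensus.

For $t\in[-n,n]$, let $p_t$ be the monic polynomial of degree $n$ whose roots lie in $[-1,1]$, sum to $t$, and equal $\pm1$ with at most one exception. For an agent without the PIP, define

$$\nu=\sup_{t\in[-n,n]}\ \min_{\mathcal I}\ \sup_{z\in\mathcal I}\ \frac{-\det(zI-A)}{p_t(z)}\in(0,\infty],\tag{9}$$

where $\mathcal I$ ranges over the odd gaps of $P$.

**Theorem 3.** *Let $r=1$.*

*(i) If the agent has the PIP, every consensus gain can be made private.*

*(ii) If it lacks the PIP, it is infeasible on every non-complete graph.*

*(iii) If it lacks the PIP and $(A,B)$ is controllable, it is feasible on the complete graph with $N$ nodes if and only if $N<1+\nu$.*

*Proof.* A consensus gain is nonzero and so has full row rank. Remark 3 gives (i).

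(ii) For a non-complete graph, $\lambda_2\le\min_id_i$ by Fiedler's inequality [13]. Also $d_i\le\lambda_N$, because $d_i$ is a diagonal entry of the Laplacian. Since $r=1$, the function $\det(I-w(A-\sigma BK))$ is affine in $\sigma$. It is positive on $[-1,1]$ for $\sigma=\lambda_2$ and $\sigma=\lambda_N$, and hence for $\sigma=d_i$. Thus $A-d_iBK$ has no eigenvalue in any gap, and (C) fails.

(iii) The eigenvector requirement in (C) is automatic. Indeed, inside a gap, $H(\mu)$ is a nonzero column times $K$. By Step 2, an eigenvector $v\in\ker C$ would satisfy $Kv=0$. It would then be an unstable eigenvector of $A-\lambda_2BK$, which is impossible.

On the complete graph, $\lambda_j=N$ for $j\ge2$, and $d_i=N-1$. By pole placement, $p=a_N$ can be any real monic Schur polynomial of degree $n$. Moreover,

$$Na_{N-1}=a_0+(N-1)p.$$

The function $-a_0/p$ is continuous on each odd gap and vanishes somewhere in it. So (C) holds exactly when

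$$\text{every odd gap contains a point where }-a_0/p\ge N-1.\tag{10}$$

If $N-1<\nu$, then (10) holds strictly for some $p_t$ at finitely many points. Moving the roots of $p_t$ slightly inward gives a Schur $p$ that satisfies (10).

Conversely, let a Schur $p$ satisfy (10), and let $t$ be the sum of its roots. An odd gap requires a finite zero, so $n\ge2$. A real Schur factor $z^2-sz+c$ of $p$ satisfies $c>|s|-1$. Replace it by $z^2-sz+|s|-1$, whose roots lie in $[-1,1]$ and include $1$ or $-1$. For real $|z|>1$, the new factor is positive and strictly smaller, and the root sum is unchanged. Repeating this step leads to $p_t$. Hence $0<p_t/p<1$ on every gap, and (10) gives $N-1<\nu$. ∎

We will use the following family, with $\gamma,\zeta>1$ and $\gamma\ne\zeta$:

$$A=\begin{bmatrix}\gamma&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&-\zeta\end{bmatrix},\quad P=\frac{z-\zeta}{z(z-\gamma)}.\tag{11}$$

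Its only gap is $(\zeta,\infty)$, which is odd exactly when $\gamma>\zeta$. In that case the best polynomial in (9) is $(z-1)^2$. Since $z(\gamma-z)/(z-1)^2$ decreases on $(\zeta,\gamma)$,

$$\nu=\frac{\zeta(\gamma-\zeta)}{(\zeta-1)^2}.\tag{12}$$

**Theorem 4.** *Some agent without the PIP is feasible on $\mathcal G$ if and only if no degree of $\mathcal G$ is a Laplacian eigenvalue. In that case, the least possible number of inputs is one if $\mathcal G$ is complete, and two otherwise.*

*Proof.* If $d_i=\lambda_j$, then $A-d_iBK$ is Schur for every consensus gain. By Remark 3, (C) fails for every agent without the PIP. If $\mathcal G$ is complete, use (11) and (12) with $\gamma$ large. By Theorem 3(ii), it remains to construct a two-input agent when no degree is an eigenvalue.

*Step 1: a path of quadratics.* Let $\sigma_1,\dots,\sigma_{s-1}$ be the distinct degrees, and let $\sigma_s=0$. Consider the real polynomials in $\sigma$ of degree at most two that are positive at $\lambda_2,\dots,\lambda_N$. They form a convex set, which contains $1$ and each $(\sigma-\sigma_l)^2-\delta$ for small $\delta>0$.

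Take a piecewise linear path in this set that starts at $1$ and visits the $l$th quadratic at $t=l/s$. A Bernstein approximation of high degree gives a real polynomial

$$f(t,\sigma)=f_0(t)+\sigma f_1(t)+\sigma^2f_2(t)$$

such that

$$f(0,\cdot)=1,\qquad f(l/s,\sigma_l)<0,\qquad f(t,\lambda_j)>0\quad(t\in[0,1],\ j\ge2).$$

*Step 2: passage to the disc.* Choose an open rectangle $\mathcal Q\supset[0,1]$, symmetric about the real axis, on which no $f(\cdot,\lambda_j)$, $j\ge2$, vanishes. The Riemann map $\mathbb D\to\mathcal Q$ that fixes $0$ with positive derivative sends $(-1,1)$ onto $\mathcal Q\cap\mathbb R$. Contract its argument slightly and truncate its Taylor series. This gives a real polynomial $\phi$ with

$$\phi(0)=0,\qquad \phi(1)>1,\qquad \phi(\overline{\mathbb D})\subset\mathcal Q.$$

Choose $w_0\in(0,1)$ with $\phi(w_0^2)=1$, and put $g_l(w)=f_l(\phi(w^2))$ for $l=0,1,2$.

*Step 3: realization.* We have $g_0(0)=1$, and $w^2$ divides $g_1$ and $g_2$. Hence

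$$\begin{bmatrix}g_0+\sigma g_1&-\sigma g_2/w\\ \sigma w&1\end{bmatrix}=I_2+\sum_{j=1}^{\ell}(E_j+\sigma K_j)w^j$$

for some $\ell$ and real matrices $E_j,K_j$. Let $A_0$ be the block companion matrix with first block row $-[E_1\cdots E_\ell]$. Put $B_0=[I_2\ 0]^{\mathrm T}$, $K_0=[K_1\cdots K_\ell]$, and

$$A=\begin{bmatrix}A_0&0\\I&0\end{bmatrix},\quad B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad C=\begin{bmatrix}I&-I/w_0\end{bmatrix},\quad K=\begin{bmatrix}K_0&0\end{bmatrix}.$$

Then

$$\det\big(I-w(A-\sigma BK)\big)=f(\phi(w^2),\sigma).\tag{13}$$

*Step 4: verification.* By (13), $K$ is a consensus gain, so $(A,B)$ is stabilizable. Also $\det(I-w_0A)=f(1,0)<0$. An eigenvector of $A-\sigma BK$ with eigenvalue $\mu\ne0$ has the form $(v,v/\mu)$, and it lies in $\ker C$ only if $\mu=1/w_0$. Thus $(A,C)$ is detectable.

Since $P=(1-w/w_0)(zI-A_0)^{-1}B_0$ and $B_0K\ne0$, both $P$ and $PK$ have the single gap $0<w<w_0$. This gap is odd, because $\det(I-wA)$ changes sign across it.

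For $l<s$, some $w$ in the gap satisfies $\phi(w^2)=l/s$. With $\sigma=\sigma_l$, the determinant (13) is negative there and equals $1$ at $w=0$. Hence $A-\sigma_lBK$ has an eigenvalue in the gap, and (C) holds. ∎

**Remark 4.** A ring has Laplacian eigenvalues $2-2\cos(2\pi j/N)$. On a ring, the PIP is therefore necessary for all agent models exactly when $N$ is divisible by four.

## IV. Differentially Private Consensus Based on a Common Observer

In [1], all agents use the same observer matrices. On a regular graph this loses nothing, since (5) depends on the graph only through $d_i$. On other graphs a further obstruction appears.

### A. Time-invariant observers

Suppose that $\mathcal G$ is not regular. Then $\Omega=\mathbb C\setminus\{-1/d_1,\dots,-1/d_N\}$ omits at least two points, so it carries a complete hyperbolic metric $\varrho(x)|dx|$ of curvature $-1$. The use of omitted values and hyperbolic metrics in stabilization comes from [14], [15].

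**Theorem 5.** *Let $r=1$ and let $\mathcal G$ be non-regular. Suppose that the only zeros of $P$ in $\mathbb U$ are $\infty$ and a real $\zeta$ with $|\zeta|>1$, both simple. Let $K$ be a consensus gain with every $A-d_iBK$ Schur, and put $\kappa=K(\zeta I-A)^{-1}B$. Then some common LTI observer achieves differentially private consensus with $K$ if and only if*

$$\left|\int_0^\kappa\varrho(x)\,dx\right|<\ln\frac{|\zeta|+1}{|\zeta|-1}.\tag{14}$$

*The integral is taken to be infinite if the segment leaves $\Omega$.*

*Proof.* Each $W$ in (8) is now unimodular. Hence $S_i$ is stable exactly when $\det V_i=1+d_iKX$ has no zero in $\mathbb U$. A common observer therefore succeeds exactly when $F=KX$ maps $\mathbb U$ into $\Omega$.

We claim that the attainable $F$ are the stable functions with

$$F(\infty)=0,\qquad F(\zeta)=\kappa.\tag{15}$$

Necessity follows from (4). For sufficiency, fix an observer $(X_0,Y_0)$ and a gain $L$ with $A-LC$ Schur. The standard left coprime factorization $P=\tilde D^{-1}\tilde H$ has

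$$\tilde D=I-C(zI-A+LC)^{-1}L,\qquad \tilde H=C(zI-A+LC)^{-1}B.$$

The pair $(X_0-Q\tilde H,\,Y_0+Q\tilde D)$ satisfies (4) for every stable $Q$. The zeros of $\tilde H$ in $\mathbb U$ are $\infty$ and $\zeta$, both simple, and $KX_0-F$ vanishes at both. The stable functions form a principal ideal domain and $K\ne0$, so $KX_0-F=KQ\tilde H$ for some stable $Q$. This proves the claim.

Suppose that $F$ satisfies (15) and maps $\mathbb U$ into $\Omega$. Then $w\mapsto F(1/w)$ maps a disc of some radius $\rho>1$ into $\Omega$, and it is real on the real axis. The image of the segment from $0$ to $1/\zeta$ covers the segment from $0$ to $\kappa$. By the Schwarz–Pick lemma, the hyperbolic length of the latter is at most $\ln\frac{\rho|\zeta|+1}{\rho|\zeta|-1}$. This gives (14).

Conversely, let $\pi:\mathbb D\to\Omega$ be the universal covering with $\pi(0)=0$ and $\pi'(0)>0$. By uniqueness, it is real on $(-1,1)$. It is a local isometry, so it is increasing there and preserves arc length. Thus (14) gives $\kappa=\pi(s/\zeta)$ for a real $s$ with $|s|<1$. The function $\pi(sw)$ maps $\overline{\mathbb D}$ to a compact subset of $\Omega$. A high-order Taylor polynomial of it, corrected by a small multiple of $w$, satisfies (15) and still maps $\overline{\mathbb D}$ into $\Omega$. ∎

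**Corollary 1.** *Let $\mathcal G$ be non-complete and let $\ell\ge1$. Consider (11) with $\zeta=(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. For every $\gamma<\zeta$ sufficiently close to $\zeta$:*

*(i) the agent is feasible on $\mathcal G$;*

*(ii) in every successful LTI design, each observer has order greater than $\ell$;*

*(iii) if $\mathcal G$ is non-regular, no gain and common LTI observer succeed.*

*Proof.* The agent has the PIP, and $K=[\,2\gamma/(\lambda_2+\lambda_N)\ \ 0\,]$ is a consensus gain. This proves (i).

Now let $K$ be any consensus gain. The real monic Schur quadratics form a convex set, and $\lambda_2\le d_i\le\lambda_N$. So each $a_{d_i}$ is Schur, and

$$1+d_i\kappa=\frac{a_{d_i}(\zeta)}{a_0(\zeta)}>\frac{(\zeta-1)^2}{\zeta(\zeta-\gamma)}.\tag{16}$$

Thus $\kappa\to\infty$ as $\gamma\uparrow\zeta$, uniformly in $K$. Completeness of the metric gives $\int_0^\infty\varrho=\infty$, so (14) eventually fails. This proves (iii).

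For a successful observer of order at most $\ell$, the function

$$1+d_iKX_i=\frac{\det(zI-A_o+d_iB_uKC_o)}{\det(zI-A_o)}$$

has no zero in $\mathbb U$, by (8). It is therefore a ratio of monic Schur polynomials of degree at most $\ell$. Its value $1+d_i\kappa$ at $\zeta$ is at most $\big(\frac{\zeta+1}{\zeta-1}\big)^\ell$, which eventually contradicts (16). ∎

### B. Periodic observers

The next result applies the deadbeat time-sharing idea of [16] to the full-order observer

$$\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)+L(k)\big(y_i(k)-C\hat x_i(k)\big).\tag{17}$$

**Theorem 6.** *Let $(A,C)$ be observable. For every $K$ in an open dense subset of the consensus gains, some common periodic $L(k)$ in (17) achieves differentially private consensus.*

*Proof.* The consensus gains form an open set. For each $\sigma$, observability of $(A-\sigma BK,C)$ fails only on an algebraic set of gains, and this set does not contain $K=0$. So, on an open dense subset, the pair is observable for every $\sigma\in\{0,d_1,\dots,d_N\}$.

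Choose $L_\sigma$ with $A-\sigma BK-L_\sigma C$ nilpotent. Use each $L_\sigma$ for $n$ steps in turn, and let $\tau$ be the period. For each $\sigma$, any product of $2\tau$ consecutive matrices $A-\sigma BK-L(k)C$ vanishes.

For $\sigma=0$, this makes the estimation error vanish in finite time. For $\sigma=d_i$, it gives the map from $y_i$ to $\hat x_i$, with messages fixed, a bounded kernel of finite memory. The sufficiency proofs of Lemmas 2 and 3 now apply, with $\|s_i(j)\|_1$ replaced by the largest norm of the kernel at lag $j$. ∎

## V. Numerical Examples

*Example 1 (Without the PIP).* Take (11) with $\gamma=4$ and $\zeta=2$. Ordinary consensus is achievable whenever $\lambda_N/\lambda_2<5/3$, in particular on every complete graph. By (12), $\nu=4$. Hence the agent is feasible on the complete graphs with two, three, and four nodes, and on no other graph.

For $N=2$, take $K=[1.1\ \ 0.405]$, so that $a_2=(z-0.9)^2$. With superscripts denoting coordinates, use the reduced-order observer $\hat x^{(1)}=y+2\hat x^{(2)}$ and

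$$\hat x^{(2)}(k+1)=2\hat x^{(2)}(k)+y(k)+0.74\big(y(k+1)-2y(k)-u(k)-4\hat x^{(2)}(k)\big).$$

Its error pole is $-0.96$, and the pole of $S_i$ is $0.9677$. So differentially private consensus is achieved. As (C) requires, $A-BK$ has an eigenvalue, about $2.753$, in the gap $(2,\infty)$. By Theorem 2, a linear functional of each initial state is disclosed.

*Example 2 (With the PIP).* Let $\mathcal G$ be the path on three nodes, with $\lambda_2=1$ and $\lambda_3=3$. Take (11) with $\gamma=1.95$ and $\zeta=2$. The lower bound in (16) is $10$, whereas observers of order at most two allow at most $9$. Thus neither observer of [1] works, whatever the gains.

Higher-order local observers do work. The consensus gain $K=[0.975\ \ 0]$ gives $\kappa=19.5$. By (15), we can arrange

$$1+d_iKX_i=\left(\frac{z+\alpha_i}{z-\alpha_i}\right)^4,$$

where $\alpha_i$ is chosen to give the value $1+19.5\,d_i$ at $z=2$. Then $\alpha_i\approx0.721$ at the end nodes and $\alpha_i\approx0.862$ at the middle node, so every $S_i$ is stable.

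## VI. Concluding Remarks

For the protocol of [1], condition (C) decides whether a consensus gain can be made private by LTI observers. The separation principle survives for agents with the PIP and gains of full row rank, provided that observers may be local and of arbitrary order. Without the PIP, success depends on the degrees and the Laplacian spectrum, and it discloses part of each initial state.

These are existence results, and they do not minimize the noise needed for a given budget. For multi-input agents, (C) tests a given gain, and we have not reduced the search over gains to an explicit condition like that of Theorem 3. Exact conditions for observers of prescribed order are also left open.
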